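\documentclass[preprint,amsmath,amssymb,prl]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\title{Detrending Moving Average variance: \\ how far the scaling law can be inverted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Detrending Moving Average (DMA) method infers the correlations of a series from the law $\mathbb E\sigma^2_{DMA}\sim C_Hn^{2H}$. We study the limits of this inference. For the centered algorithm and series with stationary second differences, we find all pairs of spectra with the same expected DMA variance at every window. Their differences form a two-dimensional space, associated with the root $s_*\approx3.586+10.63i$ of $2^s=s+2$. It follows that the centered DMA curve of a summed fractional Brownian motion of index $h$ determines its spectrum if and only if $h<\frac12\Re s_*-1\approx0.793$. For stationary increments and $0<H<1$, the DMA law forces the mean square displacement to behave as $n^{2H}$, for every position of the window. A relative error $O(n^{-\beta})$ in the former, with $0<\beta<\min(1,2H)$, gives $O(n^{-2H\beta/(2H+1)})$ in the latter. This exponent is optimal, and no order of Detrended Fluctuation Analysis attains it. If the moving average is replaced by a moving least-squares line, the inference fails for each $0<H<1$ at some position of the window.
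\end{abstract}

\maketitle

\section{Introduction}

Long-range correlations are usually detected by plotting a detrended variance against a window size $n$. Two common choices are Detrended Fluctuation Analysis (DFA) \cite{Peng} and the Detrending Moving Average (DMA) \cite{Alessio}. Arianos and Carbone \cite{AC} showed that the DMA variance of fractional Brownian motion (fBm) behaves as $C_Hn^{2H}$, and computed $C_H$ for every position $\theta$ of the window. The law was later extended to moving polynomials \cite{ACT}. The DMA variance has since been expressed through the spectrum \cite{Kiyono,CK} and the autocovariance \cite{HKK}, and the centered algorithm is known to detect exponents up to $2$ \cite{CK}. The corresponding laws for the DFA are in \cite{Taqqu,Lov}. These results lead from the process to the curve. An analysis of data goes from the curve to the process, and we know of no theorem on the DMA in that direction.

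The closest earlier work is by Greenhall \cite{Greenhall}, who showed that the Allan variance does not determine the phase spectrum and characterized the spectra that it confuses. It is also classical that zeros of a Mellin transform decide whether an asymptotic law can be inverted, and that they produce log-periodic counterexamples \cite{Korevaar,JMRS}. We use this principle, applied to the constant $C_H$ of Ref.~\cite{AC} at complex $H$.

In this work we solve the uniqueness problem for the centered DMA exactly, in discrete time and with all windows included. The result is a sharp threshold $H_*\approx1.793$, inside the detection range of the method (Theorem~\ref{t1}). We then show that the law of Ref.~\cite{AC} can be inverted for all $0<H<1$ and all $\theta$, and we find the best possible remainder (Theorem~\ref{t2}). Finally, we show that the DFA has a strictly worse remainder (Theorem~\ref{t3}) and that the inversion can fail for the moving line even at $H=1/2$ (Theorem~\ref{t4}).

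\section{METHOD}

Let $y(i)$ be a real series of mean zero, and let $x(i)=y(i)-y(i-1)$. For $0\le\theta\le1$ put $a=1-\theta$, $b=\theta$ and
\begin{equation}
\tilde y_n(i)=\frac1n\sum_{k=-n_1}^{n_2}y(i-k),\qquad n_1=\lfloor\theta(n-1)\rfloor,\quad n_2=n-1-n_1 ,
\end{equation}
with the rounding of Ref.~\cite{GZ}. The \emph{centered} algorithm is the case $\theta=1/2$, in which $n$ is always odd. The variance $\sigma^2_{DMA}$ is the average of $[y(i)-\tilde y_n(i)]^2$ over the record. We call $F(n)=\mathbb E\sigma^2_{DMA}$ the \emph{DMA curve}. Throughout, $z=\sin(\omega/2)$, $K$ denotes positive constants, and $\sim$ means that the ratio tends to $1$.

For $r=1,2$, let $\mathcal S_r$ be the class of series whose $r$-th differences are weakly stationary, with no spectral atom at frequency zero. We fold the spectral measure of these differences onto $(0,\pi]$ and divide it by $(2z)^{2r}$. The result $\mu$ is called the \emph{spectrum} of $y$. Every positive measure with $\int\omega^{2r}d\mu<\infty$ is the spectrum of a Gaussian series in $\mathcal S_r$, and $\mathcal S_1\subset\mathcal S_2$. For $r=1$ and any $\theta$, and for $r=2$ in the centered case,
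\begin{equation}\label{F}
F(n)=\int R_n\,d\mu,\qquad R_n(\omega)=\Big|1-\frac1n\sum_{k=-n_1}^{n_2}e^{-ik\omega}\Big|^2 .
\end{equation}
Taylor's formula and the bound $|\sum_ke^{-ik\omega}|\le\pi/\omega$ give
\begin{equation}\label{bounds}
R_n(\omega)\le K\min\{1,(n\omega)^{2r}\},\qquad R_n(\omega)\ge\tfrac14\quad\text{for }2\pi/n\le\omega\le\pi .
\end{equation}
The mean square displacements of $y\in\mathcal S_1$, and of $x$ when $y\in\mathcal S_2$, are
\begin{equation}\label{V}
V(n)=\int2(1-\cos n\omega)\,d\mu,\qquad V_x(n)=\int2(1-\cos n\omega)\,4z^2d\mu .
\end{equation}
We shall use
\[
B(s)=\int_0^\infty2(1-\cos u)\frac{du}{u^{1+s}}=\frac{\pi}{\Gamma(s+1)\sin(\pi s/2)},\qquad0<\Re s<2 .
\]
The right-hand side has no zeros with $\Re s>0$.

For $0<H<1$, the fBm with $V(n)=n^{2H}$ has spectral density
\[
f_H(\omega)=B(2H)^{-1}\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-1-2H}.
\]
In practice the data $x$ are summed before the analysis. If $x$ is itself an fBm of index $h\in(0,1)$, we call $y$ a \emph{summed fBm} and put $H=1+h$, $f_H=f_h/(4z^2)$. In both cases $\omega^{1+2H}f_H$ lies between positive constants and has a limit $\kappa$ at $0$. The corresponding curve $F_H(n)$ is of order $n^{2H}$. The law of Ref.~\cite{AC} reads $F_H(n)\sim C(2H)n^{2H}$ for $0<H<1$, where
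\begin{equation}\label{C}
C(s)=\frac1{s+1}\Big[a^{s+1}+b^{s+1}-\frac1{s+2}\Big].
\end{equation}

\section{DERIVATION OF THE THRESHOLD}

In this section $\theta=1/2$. The bracket in Eq.~(\ref{C}) then vanishes when $2^s=s+2$, that is, when $p=s+2$ is a zero of
\[
D(p)=p-2^{p-2}.
\]

\begin{lemma}\label{l1}
The zeros of $D$ with $2\le\Re p\le6$ are $4$ and one pair $p_*,\bar p_*$ with $\Im p_*>0$. They are simple, and $5.58<\Re p_*<5.59$.
\end{lemma}

\noindent\emph{Proof.} Let $p=\xi+i\tau$ with $\tau\ge0$. For $2\le\xi\le4$ we have $2^{\xi-2}\le\xi\le|p|$, with equality throughout only at $p=4$. For $\xi>4$, equating moduli and arguments shows that $D(p)=0$ exactly when
\[
\tau=(4^{\xi-2}-\xi^2)^{1/2},\qquad J:=\tau\ln2-\arctan(\tau/\xi)\in2\pi\mathbb Z .
\]
Along this curve $\tau$ increases with $\xi$. So does $J$, because $\partial_\tau J\ge\ln2-1/4>0$ and $\partial_\xi J\ge0$. At $\xi=4,\ 5.58,\ 5.59,\ 6$ the values of $J$, to two decimals, are $0,\ 6.25,\ 6.30,\ 9.09$. Hence there is exactly one solution with $4<\xi\le6$. At each of these zeros $D'(p)=1-p\ln2\ne0$. $\square$

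\medskip
We put
\[
s_*=p_*-2\approx3.586+10.63\,i,\qquad H_*=\tfrac12\Re s_*\approx1.793,\qquad h_*=H_*-1 .
\]

\begin{theorem}\label{t1}
There is a continuous function $\varphi:(0,\pi]\to\mathbb C$, with $\varphi(\omega)=\omega^{-1-s_*}[1+O(\omega^2)]$, that has the following property. Two series in $\mathcal S_2$, with spectra $\mu$ and $\mu'$, have the same centered DMA curve at all odd $n$ if and only if
\begin{equation}\label{kernel}
d\mu'-d\mu=\Re[c\,\varphi(\omega)]\,d\omega\qquad\text{for some }c\in\mathbb C .
\end{equation}
In particular:
\begin{itemize}
\item[(a)] If $\liminf F(n)/n^{2H_*}=0$, the curve determines the spectrum within $\mathcal S_2$. This covers all series in $\mathcal S_1$ and every summed fBm with $h<h_*$.
\item[(b)] If $h_*\le h<1$, a two-parameter family of Gaussian series with distinct spectra has exactly the curve of the summed fBm of index $h$. For $h=h_*$, the ratio $V_x(n)/n^{2h}$ has no limit for any member of the family other than the summed fBm.
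\end{itemize}
\end{theorem}

We first turn the equality of the two curves into a fixed-point equation. We then construct a solution and show that there are no others.

\medskip\noindent\emph{Step 1: reduction.} Let $d\gamma=(d\mu'-d\mu)/z^2$, so that $\int z^6d|\gamma|<\infty$. By Eq.~(\ref{F}), the curves agree if and only if
\begin{equation}\label{Q}
\int Q_n\,d\gamma=0\quad(n=3,5,\dots),\qquad Q_n=\big(nz-\sin\tfrac{n\omega}2\big)^2 .
\end{equation}
Write $G(u)=\gamma((u,\pi])$ and define
\begin{equation}\label{T}
T\gamma(\omega)=\frac{G(\omega/2)+G(\pi-\omega/2)}{8z},\qquad
T^*\psi(\omega)=\int_0^\omega\frac{\psi(2u)}{4\sin u}\,du .
\end{equation}
Here $\psi$ is a polynomial in $z^2$ without constant term, so that $\psi(2\pi-\omega)=\psi(\omega)$. If $z^6$ divides $\psi$, then $T^*|\psi|=O(\omega^6)$ and Fubini's theorem gives
\begin{equation}\label{dual}
\int T^*\psi\,d\gamma=\int_0^\pi\frac{\psi(2u)}{4\sin u}\,G(u)\,du=\int_0^\pi\psi\,T\gamma\,d\omega .
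\end{equation}
The last equality follows by splitting the integral at $\pi/2$. All three integrals converge absolutely.

For odd $n$ let $\psi_n=z\sin(n\omega/2)$. Then $T^*\psi_n=\sin^2(n\omega/2)/(2n)$, and therefore
\begin{equation}\label{key}
Q_n=2n\,(1-T^*)(n\psi_1-\psi_n).
\end{equation}
The function $n\psi_1-\psi_n$ is a polynomial in $z^2$ of degree $(n+1)/2$, divisible by $z^4$. For $n=3,5,\dots$ these polynomials form a basis of $z^4\mathbb R[z^2]$. Thus Eq.~(\ref{Q}) says that $\int(1-T^*)\psi\,d\gamma=0$ for $\psi=z^4$ and for all $\psi\in z^6\mathbb R[z^2]$.

The case $n=3$ of Eq.~(\ref{key}) reads $(1-T^*)z^4=\frac23z^6$. By Eq.~(\ref{dual}) and the Weierstrass theorem, the remaining conditions say that the finite measure $z^6(d\gamma-T\gamma\,d\omega)$ vanishes. Hence the curves agree if and only if $d\gamma=g\,d\omega$ with
\begin{equation}\label{fix}
g=Tg,\qquad\int_0^\pi z^6g\,d\omega=0 ,
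\end{equation}
where $Tg$ stands for $T(g\,d\omega)$. A solution of $g=Tg$ is automatically continuous on $(0,\pi]$.

\medskip\noindent\emph{Step 2: a fixed point.} For $g=z^{-4}$ we have $G(u)=2\cot\frac u2+\frac23\cot^3\frac u2$, so $G(u)+G(\pi-u)=16/(3\sin^3u)$. This gives $Tz^{-4}=\frac23z^{-4}$. Since $T$ preserves positivity,
\begin{equation}\label{contr}
|g|\le Kz^{-4}\quad\Longrightarrow\quad|T^jg|\le K(2/3)^jz^{-4}.
\end{equation}
Next let $e_q=q\,\omega^{-1-q}$ with $\Re q>0$. From $1/(8z)=[1+\omega^2/24+O(\omega^4)]/(4\omega)$ we obtain
\[
(1-T)e_q=D(q)\,\omega^{-1-q}-\frac{2^{q-2}}{24}\,\omega^{1-q}+O(\omega^{3-\Re q}+\omega^{-1}).
\]
We have $2^{p_*-2}=p_*$ and $D(p_*-2)=(3p_*-8)/4$. The function
\[
g_0=e_{p_*}+\frac{p_*}{6(3p_*-8)}\,e_{p_*-2}
\]
therefore satisfies $(1-T)g_0=O(\omega^{-3})$. By Eq.~(\ref{contr}), the series in
\begin{equation}\label{gstar}
g_*=g_0+\sum_{j\ge0}T^j(T-1)g_0
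\end{equation}
converges, its sum is $O(z^{-4})$, and $Tg_*=g_*$. Since $5<\Re p_*<6$, we have $\int z^6|g_*|\,d\omega<\infty$ and
\begin{equation}\label{asym}
g_*=p_*\omega^{-1-p_*}[1+O(\omega^2)],\qquad G_*(u):=\int_u^\pi g_*\,d\omega=u^{-p_*}[1+O(u^2)].
\end{equation}

\medskip\noindent\emph{Step 3: the integral condition.} Let $g=Tg$ and $\int z^6|g|\,d\omega<\infty$. Put $\Psi=T^*z^4$, so that $\Psi'(u)=\frac14\sin^3u$. The change of variables in Eq.~(\ref{dual}) and an integration by parts give, respectively,
\[
\int_\delta^\pi z^4g\,d\omega=\int_{\delta/2}^{\pi-\delta/2}\Psi'G\,du,\qquad
\int_\delta^\pi\Psi g\,d\omega=\Psi(\delta)G(\delta)+\int_\delta^\pi\Psi'G\,du .
\]
Subtracting, and using $z^4-\Psi=\frac23z^6$, we find
\begin{equation}\label{bdry}
\frac23\int_0^\pi z^6g\,d\omega=\lim_{\delta\to0}\Big[\int_{\delta/2}^\delta\Psi'G\,du-\Psi(\delta)G(\delta)\Big].
\end{equation}
For $g=g_*$ the bracket equals
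\[
\delta^{4-p_*}\Big[\frac{1-2^{p_*-4}}{4(4-p_*)}-\frac1{16}\Big]+O(\delta^{6-\Re p_*}).
\]
The first term vanishes because $2^{p_*-4}=p_*/4$, and the second tends to zero. Thus $g_*$ satisfies both conditions in Eq.~(\ref{fix}). With
\[
\varphi=4z^2g_*/p_* ,
\]
this proves that Eq.~(\ref{kernel}) is sufficient.

\medskip\noindent\emph{Step 4: there are no other solutions.} Let $g=Tg$, and suppose that $G(u)=O(u^{-\alpha})$ with $\alpha=6$ or $\alpha=9/2$. We claim that
\begin{equation}\label{exp}
G(u)=\sum_pA_pu^{-p}+O(u^{-\alpha+3/2}),
\end{equation}
where $p$ runs over the zeros of $D$ with $\alpha-3/2<\Re p<\alpha$.

The argument is the usual one for differential-difference equations \cite{BC}. Let $X(t)$ be $G(\pi e^{-t})$ multiplied by a smooth cutoff that is $0$ for $t\le1$ and $1$ for $t\ge2$. The equation $g=Tg$ gives
\[
-\omega G'(\omega)=\tfrac14G(\omega/2)+O(\omega^2|G(\omega/2)|+1).
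\]
So the continuous function $Z(t)=X'(t)-\frac14X(t+\ln2)$ is $O(e^{(\alpha-2)t})$, and it vanishes for $t\le0$. The Laplace transforms satisfy $\hat X=\hat Z/D$ for $\Re p>\alpha$.

In the half-plane $\Re p\ge\alpha-3/2$, the function $\hat Z$ is analytic and bounded, and it is square integrable on vertical lines. In any vertical strip, $1/D=O(1/|p|)$ for large $|p|$. Hence $\hat Z/D$ tends to zero uniformly in such strips and is integrable on vertical lines that avoid the zeros of $D$. By Lemma~\ref{l1} there are no zeros with real part $3$, $9/2$ or $6$. We may thus move the inversion integral from a line just to the right of $\alpha$ to the line $\Re p=\alpha-3/2$. The residues at the simple zeros give Eq.~(\ref{exp}).

Now let $g$ be a real solution of Eq.~(\ref{fix}) with $\int z^6|g|\,d\omega<\infty$. Then $G=O(u^{-6})$, and Eq.~(\ref{exp}) gives $G=\Re(c'u^{-p_*})+O(u^{-9/2})$ for some $c'$. Subtract $\Re(c'g_*)$ from $g$. By Eq.~(\ref{asym}), what remains is a solution of Eq.~(\ref{fix}) with $G=O(u^{-9/2})$. A second use of Eq.~(\ref{exp}) gives $G=Au^{-4}+O(u^{-3})$, and Eq.~(\ref{bdry}) becomes
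\[
0=A\Big(\frac{\ln2}4-\frac1{16}\Big).
\]
So $A=0$. Then $g=Tg=O(z^{-4})$, and Eq.~(\ref{contr}) forces $g=T^jg$ to vanish. This proves that Eq.~(\ref{kernel}) is necessary.

\medskip\noindent\emph{Step 5: the two sides of the threshold.} If Eq.~(\ref{kernel}) holds with $c\ne0$, then $d\mu+d\mu'\ge|\Re(c\varphi)|\,d\omega$. By Eq.~(\ref{bounds}), for all large $n$,
\[
2F(n)\ge\frac14\int_{2\pi/n}^{4\pi/n}|\Re(c\varphi)|\,d\omega\ge Kn^{2H_*}.
\]
Since $F(n)=O(n^2)$ in $\mathcal S_1$ and $F_H(n)=O(n^{2H})$, this proves (a).

If $h\ge h_*$, then $|\varphi|\le Kf_{1+h}$. For all small complex $c$ the density
\begin{equation}\label{twin}
f_{1+h}+\Re(c\varphi)
\end{equation}
is therefore positive, and it defines a Gaussian series in $\mathcal S_2$ with the curve $F_{1+h}$. Putting $\omega=u/n$ in Eq.~(\ref{V}), dominated convergence gives
\[
V_x(n)=n^{2h}+\Re\big[c\,B(s_*-2)\,n^{s_*-2}\big]+o(n^{2h_*}).
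\]
As $B(s_*-2)\ne0$, this proves (b). $\square$

\section{DERIVATION OF THE INVERSE SCALING RELATIONSHIP}

We now allow any $\theta$ and assume only that the curve is known asymptotically.

\begin{theorem}\label{t2}
Let $0<H<1$, $0\le\theta\le1$ and $y\in\mathcal S_1$.
\begin{itemize}
\item[(i)] If $F(n)\sim C(2H)n^{2H}$, then $V(n)\sim n^{2H}$.
\item[(ii)] If $F(n)=C(2H)n^{2H}[1+O(n^{-\beta})]$ with $0<\beta<\min(1,2H)$, then
\begin{equation}\label{rem}
V(n)=n^{2H}\big[1+O(n^{-2H\beta/(2H+1)})\big].
\end{equation}
\item[(iii)] For all such $H$, $\theta$ and $\beta$, there is a Gaussian series satisfying the hypothesis of (ii) for which the $O$ in Eq.~(\ref{rem}) cannot be replaced by $o$.
\end{itemize}
For the centered algorithm and $1<H<2$, the implication $F\sim F_H\Rightarrow V_x(n)\sim n^{2H-2}$ holds throughout $\mathcal S_2$ if and only if $H\ne H_*$.
\end{theorem}

The proof rests on the fact that $C(s)$ has no zeros with $0\le\Re s<2$, whatever the value of $\theta$.

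\begin{lemma}\label{l2}
For $0\le\theta\le1$ and $1\le\Re w<3$, we have $|a^w+b^w|>1/|w+1|$.
\end{lemma}

\noindent\emph{Proof.} Let $w=\xi+i\tau$, assume $a\ge b$, and put $P_\pm=a^\xi\pm b^\xi$. By convexity, $P_+\ge2^{1-\xi}>1/(\xi+1)$. This settles the cases $b=0$ and $a=b$. Otherwise put $d=a-b$, $\ell=\frac12\ln(a/b)=\operatorname{artanh}d$ and $t=|\tau|\ell$. Then
\[
|a^w+b^w|^2=P_+^2\cos^2t+P_-^2\sin^2t .
\]
Since $\ln P_-$ is concave in $\xi$, we have $P_-\ge\min(a-b,\,a^3-b^3)=d(3+d^2)/4$.

If $d\ge3/5$, then $|a^w+b^w|\ge P_-\ge0.504>1/|w+1|$. If $d<3/5$, then $\ell/d\le\frac53\ln2$, so $P_-/\ell\ge9/(20\ln2)>2/\pi$. The Cauchy--Schwarz inequality gives
\[
|a^w+b^w|\,|w+1|\ge P_+(\xi+1)|\cos t|+P_-|\tau||\sin t|>|\cos t|+\frac{2t}\pi|\sin t|\ge1 .
\]
The last inequality is clear for $t\ge\pi/2$. For $t\le\pi/2$ it follows from $2t/\pi\ge\tan(t/2)$. $\square$

\medskip\noindent\emph{Proof of (i) and of the last assertion.} Take $r=1$ if $H<1$ and $r=2$ if $H>1$, and assume $F\sim F_H$. Let $\rho$ be the indicator function of $[-b,a]$. Then $R_n(u/n)$ converges locally uniformly to
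\begin{align}
R(u)&=\Big|1-\int\rho(v)e^{-iuv}dv\Big|^2\nonumber\\
&=\int\rho(v)\,2(1-\cos uv)\,dv-\iint\rho(v)\rho(v')[1-\cos u(v-v')]\,dv\,dv' .\label{R}
\end{align}
The second form uses only $\int\rho=1$. For $0<\Re s<2$ it gives
\begin{equation}\label{mellin}
\hat R(s):=\int_0^\infty R(u)\frac{du}{u^{1+s}}
=B(s)\Big[\int\rho(v)|v|^sdv-\frac12\iint\rho(v)\rho(v')|v-v'|^sdv\,dv'\Big],
\end{equation}
that is, $\hat R=BC$. In the centered case this identity continues analytically to $0<\Re s<4$. By Lemmas~\ref{l1} and \ref{l2}, $\hat R$ has no zero on the line $\Re s=2H$ unless $H=H_*$.

Let $M(\omega)=\mu([\omega,\pi])$, with $M=0$ beyond $\pi$. By Eq.~(\ref{bounds}), $M(2\pi/n)\le4F(n)$, so $\bar M(\omega)=\omega^{2H}M(\omega)$ is bounded. Summing over dyadic intervals, we see that the frequencies with $n\omega\notin[\epsilon,1/\epsilon]$ contribute $O(\epsilon^{2H}+\epsilon^{2r-2H})$ to $n^{-2H}\int\min\{1,(n\omega)^{2r}\}\,d\mu$, uniformly in $n$. For real $t\to\infty$ and the nearest window $n$, it follows that $\int R(t\omega)\,d\mu=F(n)+o(t^{2H})$. Since $F_H(n)\sim\kappa\hat R(2H)n^{2H}$, an integration by parts gives
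\[
\int_0^\infty R'(u)\,u^{-2H}\,\bar M(u/t)\,du\longrightarrow\kappa\hat R(2H).
\]

We apply the Wiener--Pitt theorem \cite[Chap.~II]{Korevaar}: if $k\in L^1(\mathbb R)$ has a Fourier transform without real zeros, $m$ is bounded and slowly decreasing, and $k*m\to A\int k$ at $+\infty$, then $m\to A$. In logarithmic variables our kernel is integrable, because $R'=O(u^{2r-1})$ at $0$ and $R'=O(1/u)$ at infinity. Its Fourier transform is $s\hat R(s)$ on $\Re s=2H$. The function $\bar M(e^{-v})$ is slowly decreasing, since it is bounded and equals $e^{-2Hv}$ times a nondecreasing function. For $H\ne H_*$ we conclude that $\bar M(\omega)\to\kappa/(2H)$ as $\omega\to0$.

The measures $n^{-2H}\mu(du/n)$ thus converge vaguely to $\kappa u^{-1-2H}du$ on $(0,\infty)$. The same dyadic summation controls the two ends of the integrals in Eq.~(\ref{V}). This gives $V(n)/n^{2H}\to\kappa B(2H)=1$ for $H<1$, and $V_x(n)/n^{2H-2}\to\kappa B(2H-2)=1$ for $H>1$. The failure at $H_*$ is Theorem~\ref{t1}(b).

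\medskip\noindent\emph{Proof of (ii).} The discrete form of Eq.~(\ref{R}) gives
\begin{equation}\label{disc}
nF(n)=\sum_{k=1}^{n_1}V(k)+\sum_{k=1}^{n_2}V(k)-\sum_{k=1}^n\Big(1-\frac kn\Big)V(k).
\end{equation}
Put $\xi=2H+1-\beta$ and $U(t)=\sum_{1\le k\le t}V(k)-t^{2H+1}/(2H+1)$. By (i), $V(k)=O(k^{2H})$. Hence $U(t)=O(t^{2H+1})$ on $(0,\infty)$, and rounding the limits in Eq.~(\ref{disc}) costs $O(n^{2H})$. As $\beta<1$, the hypothesis yields
\[
Y(t):=U(at)+U(bt)-\int_0^1U(tv)\,dv=O(t^\xi)\qquad\text{for all }t>0 .
\]
The map $U\mapsto Y$ is a multiplicative convolution with symbol $L(w)=a^w+b^w-1/(w+1)$. We invert it on a strip $\xi_0\le\Re w\le\xi_1$, where $1<\xi_0<\xi<2H+1<\xi_1<3$.

Take $a\ge b$. On the strip, $1/(a^w+b^w)$ equals $2^{w-1}$ if $a=b$, and the absolutely convergent series $\sum_{j\ge0}(-1)^j(b^j/a^{j+1})^w$ if $a>b$. In either case it is the Mellin transform of a discrete measure. By Lemma~\ref{l2}, the difference $1/L-1/(a^w+b^w)$ is analytic and $O(1/|w|)$ on the strip. By the Paley--Wiener theorem for a strip \cite{PW}, it equals $\int k(v)v^w\,dv/v$ for a function $k$ with $kv^{\xi_0},kv^{\xi_1}\in L^2(dv/v)$. The Cauchy--Schwarz inequality makes this integral absolutely convergent inside the strip.

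Adding the two parts, we obtain a measure $\lambda$ with
\[
\int(v^\xi+v^{2H+1})\,d|\lambda|<\infty,\qquad\int v^w\,d\lambda=1/L(w)\quad\text{on }\Re w=2H+1 .
\]
Uniqueness of Mellin transforms and Fubini's theorem now give $U(t)=\int Y(tv)\,d\lambda(v)=O(t^\xi)$.

By Eq.~(\ref{V}), $|V(n+k)+V(n-k)-2V(n)|\le2V(k)$, and the same inequality holds for the fBm. We average $V(n+k)-(n+k)^{2H}$ over $|k|\le j$, where $1\le j\le n/2$, and obtain
\[
V(n)-n^{2H}=O(j^{2H}+n^\xi/j).
\]
The choice $j=\lfloor n^{\xi/(2H+1)}\rfloor$ gives Eq.~(\ref{rem}).

\medskip\noindent\emph{Proof of (iii).} Fix $0<\eta<1$ and a smooth odd function $\Phi$, supported in $[-1,1]$, with $\Phi(1/2)=1$. Put
\[
l_j=2\lceil2^{\eta j}\rceil,\qquad W_j(k)=l_j^{2H}\,\Phi\big((k-2^j)/l_j\big),\qquad j\ge j_0 .
\]
We take $j_0$ so large that $l_j\le2^j/4$ for $j\ge j_0$. The supports are then disjoint. Three summations by parts show that $\hat W_j(\omega)=\sum_kW_j(k)\cos k\omega$ satisfies
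\[
|\hat W_j(\omega)|\le Kl_j^{2H+1}\min\{1,(l_j\omega)^{-3}\}.
\]
Since $l_j$ grows geometrically and $2H+1<3$, we get $\sum_j|\hat W_j|\le K\omega^{-1-2H}$. So for small $\epsilon>0$, the function $f_H-(\epsilon/\pi)\sum_j\hat W_j$ is the spectral density of a Gaussian series in $\mathcal S_1$. Integrating Eq.~(\ref{V}) term by term gives
\begin{equation}\label{bump}
V(n)=n^{2H}+\epsilon\sum_jW_j(n).
\end{equation}
Along $n=2^j+l_j/2$, the relative deviation of $V$ from $n^{2H}$ is of exact order $n^{-2H(1-\eta)}$. On the other hand, Eq.~(\ref{disc}) and the bound $\sum_k|W_j(k)|\le Kl_j^{2H+1}$ give
\[
F(n)=C(2H)n^{2H}\big[1+O(n^{-1})+O(n^{-(2H+1)(1-\eta)})\big].
\]
It remains to choose $1-\eta=\beta/(2H+1)$. $\square$

\section{RESULTS AND DISCUSSION}

The ambiguity in Theorem~\ref{t1} is not removed by a longer record. For the Gaussian series of Eq.~(\ref{twin}), the residuals $y(i)-\tilde y_n(i)$ are stationary and have a spectral density, so they are ergodic. As the record grows, $\sigma^2_{DMA}$ converges almost surely to $F_{1+h}(n)$ at every window, for every admissible $c$. The slope of the plot still gives the correct exponent. What the plot misses is a log-periodic term in the spectrum, with scale ratio $e^{2\pi/\Im s_*}\approx1.81$. This term is of leading order for $h=h_*$ and of lower order for $h>h_*$.

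In Ref.~\cite{AC} the DMA and the DFA are compared through their constants. They can also be compared through the remainder that they guarantee. Recall that the DFA of order $m\ge0$ fits a polynomial of degree $m$ to $y$ in a box of length $n$. Let $F_{DFA}(n)$ be the expected mean square residual, and let $C_{DFA}n^{2H}$ be its leading term for the fBm.

\begin{theorem}\label{t3}
Let $0<H<1$ and $0<\beta<\min(1,2H)$. There is a Gaussian series in $\mathcal S_1$ with $F_{DFA}(n)=C_{DFA}n^{2H}+O(n^{2H-\beta})$ for each fixed order $m$, such that
\[
|V(n)/n^{2H}-1|\ge Kn^{-2H\beta/(2H+2)}\qquad\text{for infinitely many }n .
\]
In particular, the analogue of Theorem~\ref{t2}(ii) is false for the DFA of every order.
\end{theorem}

\noindent\emph{Proof.} Let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $m$ on $\{1,\dots,n\}$. Since $1-\Pi$ annihilates constants,
\[
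F_{DFA}(n)=\frac1n\sum_{k\ge1}q_n(k)V(k),\qquad q_n(k)=\sum_{1\le i\le n-k}\Pi_{i,i+k}.
\]
The normalized Gram matrix of the monomials in $i/n$ is within $O(1/n)$ of the Hilbert matrix. So $n\Pi_{ii'}$ is a polynomial in $(i/n,i'/n)$ of fixed degree, whose coefficients converge at rate $1/n$. A Riemann sum then gives $F_{DFA}=C_{DFA}n^{2H}+O(n^{2H-1})$ for the fBm. It also follows that $|q_n(k+1)-q_n(k)|\le K/n$ for all $k\ge1$.

Now take the series of Eq.~(\ref{bump}). Each $W_j$ has sum zero, so $|\sum_kq_n(k)W_j(k)|\le Kl_j^{2H+2}/n$. Only the terms with $2^j\le2n$ contribute. Hence $F_{DFA}$ differs from that of the fBm by $O(n^{2H-(2H+2)(1-\eta)})$. We choose $1-\eta=\beta/(2H+2)$. $\square$

\medskip
The advantage of the DMA comes from the sharp edges of its window. The weights of $V(k)$ in Eq.~(\ref{disc}) jump at $k=n_1$ and $k=n_2$, whereas the weights $q_n(k)$ have no jump.

Finally, one may ask whether Theorem~\ref{t2}(i) extends to the moving polynomials of Ref.~\cite{ACT}. It already fails at degree one.

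\begin{theorem}\label{t4}
Replace $\tilde y_n(i)$ by the value at $i$ of the least-squares line through the same window. For every $0<H<1$ there are $\theta\in(0,1/3)$ and $\tau>0$ with the following property. The Gaussian series with spectral density $f_H(\omega)[1+\cos(\tau\ln\omega)]$ has a DMA curve asymptotically equal to that of the fBm, while $V(n)/n^{2H}$ has no limit.
\end{theorem}

\noindent\emph{Proof.} Let $d=a-b$ and $\ell=\operatorname{artanh}d$. The weights of the fit sum to one and equal $[\rho(k/n)+O(1/n)]/n$, where now $\rho(v)=1-6d(v-d/2)$ on $[-b,a]$. The upper bound in Eq.~(\ref{bounds}) with $r=1$ remains valid, and so do Eqs.~(\ref{R}) and (\ref{mellin}).

Let $C_1(s)$ be the bracket in Eq.~(\ref{mellin}). Its second term is $-\int_0^1u^sA(u)\,du$, where $A(u)=\int\rho(v)\rho(v+u)\,dv$ is a polynomial with $A(1)=0$. Integrating both terms by parts twice, we obtain for $s=2H+i\tau$, uniformly in $d$,
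\[
(s+1)C_1(s)=(1+3d)\,b^{s+1}-(3d-1)\,a^{s+1}+O(1/\tau).
\]
The function $\Lambda(d)=2(2H+1)\ell+\ln\frac{3d-1}{3d+1}$ is an increasing homeomorphism from $(1/3,1)$ onto $\mathbb R$. For complex $\zeta$ with $|\zeta|\le1$ and a large integer $j$, set
\[
d=\Lambda^{-1}(\Re\zeta),\qquad\tau=\frac{2\pi j+\Im\zeta}{2\ell}.
\]
Then $d$ stays in a compact subset of $(1/3,1)$, and uniformly in $\zeta$,
\[
\frac{(s+1)C_1(s)}{(1+3d)\,b^{s+1}}=1-e^\zeta+O(1/j).
\]
For large $j$ this continuous function of $\zeta$ has winding number one on the unit circle, so it vanishes in the disc. This gives $\theta=(1-d)/2$ and $\tau$ with $\hat R(s)=0$.

By dominated convergence, the modulation adds
\[
\Re[n^s\hat R(s)]/B(2H)+o(n^{2H})=o(n^{2H})
\]
to the curve of the fBm, which is of order $n^{2H}$ because $\hat R(2H)>0$. In the same way,
\[
V(n)/n^{2H}=1+\Re[n^{i\tau}B(s)]/B(2H)+o(1),
\]
and $B(s)\ne0$. $\square$

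\section{Conclusions}

For series with stationary increments and $0<H<1$, the scaling law of Arianos and Carbone can be inverted at every position of the window. For $0<\beta<\min(1,2H)$, the inversion multiplies the remainder exponent $\beta$ by exactly $2H/(2H+1)$ in the worst case, while for the DFA the factor is at most $2H/(2H+2)$. The inversion does not extend to the moving line at all window positions, nor to the whole detection range of the centered algorithm. From $h_*\approx0.793$ upwards, a summed fractional Brownian motion shares its entire centered DMA curve with a two-parameter family of Gaussian series.

\end{document}
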